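# Good-Toulmin type estimators beyond Euler's smoothing: lower bounds and optimal truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Good-Toulmin type estimators use a sample of size $n$ to predict features of $\lambda n$ further draws, such as the number of new species with frequency $r$. For $\lambda>1$ they are stabilized by cutting an alternating series at a random index $L$, which is Binomial in Euler's smoothing. We determine how much can be gained by changing the law of $L$ or the number of terms retained. We work in the Poisson abundance model, with $\lambda>1$ and $r$ fixed, and evaluate the worst-case normalized mean square error up to powers of $\log n$. First, no sum of independent Bernoulli and Poisson variables gives a rate better than $n^{-\log_3(1+2/\lambda)}$. Second, an explicit law built from squared Hermite polynomials attains the minimax rate $n^{-2/(1+\lambda)}$. Third, for every $k\ge\frac12\log_3 n$ we find, in terms of theta functions, the best rate among all estimators based on the first $k$ frequencies of frequencies. With $k=O(\log n)$ every estimator loses a power of $n$. The smallest $k$ that achieves the minimax rate, up to powers of $\log n$, is asymptotic to $\log n\,(\log\log n)^2/(4\pi^2)$.

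**Keywords:** Euler's smoothing; Good-Toulmin type estimators; Hermite polynomials; minimax lower bound; rare species; theta functions.

## 1 Introduction

The question of how many new species will appear if sampling continues goes back to Fisher et al. (1943). Let $(p_i)_{i\ge1}$ be the unknown species proportions of a population. In the Poisson abundance model, species $i$ has frequency $N_{n,i}$ in the observed sample and $N_{\lambda n,i}$ in a future sample. These are independent Poisson variables with means $np_i$ and $\lambda np_i$. We write $M_{n,j}$ for the number of species observed exactly $j$ times, $K_n$ for the number of observed species, and $N$ for the observed sample size. The quantities to be predicted are

$$U_{\lambda n}:=\sum_{i\ge1}\mathbb 1_{\{N_{n,i}=0,\,N_{\lambda n,i}>0\}},\qquad U_{\lambda n,r}:=\sum_{i\ge1}\mathbb 1_{\{N_{n,i}=0,\,N_{\lambda n,i}=r\}},\qquad V_{\lambda n,r}:=\sum_{i\ge1}p_i\mathbb 1_{\{N_{n,i}+N_{\lambda n,i}=r\}}.$$

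They are the number of new species, the number of new species with frequency $r\ge1$, and the discovery probability of order $r\ge0$.

The unbiased estimator $-\sum_{j\ge1}(-\lambda)^jM_{n,j}$ of $U_{\lambda n}$ is due to Good and Toulmin (1956). Its variance explodes for $\lambda>1$, and Efron and Thisted (1976) stabilized it by truncating its Euler transform after $k$ terms. This multiplies the $j$-th term by $\mathbb P[L\ge j]$, where $L$ is Binomial with parameter $(k,1/(1+\lambda))$. Orlitsky et al. (2016) allowed a general law for $L$. They proved the normalized mean square error bound $n^{-\log_2(1+1/\lambda)}$ for Euler's smoothing, and improved it to $n^{-\log_3(1+2/\lambda)}$ with a different Binomial law. Camerlenghi et al. (2017) extended Euler's smoothing to $U_{\lambda n,r}$ and $V_{\lambda n,r}$. They chose the truncation level $\frac12\log_2n$ by balancing an upper bound, and obtained the rate $n^{-\log_2(1+1/\lambda)}$ up to logarithms. See Hao and Li (2020) for the range of $\lambda$ over which counts with multiplicity can be predicted.

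For fixed $\lambda>1$, Polyanskiy and Wu (2019) showed that the minimax rate for $U_{\lambda n}$ is $n^{-2/(1+\lambda)}$ up to logarithms, and noted that the smoothed estimators of Orlitsky et al. (2016) miss this rate. Their own estimator comes from a linear program. Eriksson (2026) improved the logarithmic factor with an estimator defined by a convex program, and lists $\log_3(1+2/\lambda)$ as the exponent of the best known smoothing law.

These results do not say why the estimators of Camerlenghi et al. (2017) fall short. The cause could be the Binomial law, the truncation at a multiple of $\log n$, or the device of smoothing itself. We show that each of the first two costs a power of $n$, while the third does not.

For the law, we prove that the exponent $\log_2(1+1/\lambda)$ cannot be improved by retuning Euler's smoothing, and that $\log_3(1+2/\lambda)$ is the exact limit for sums of independent Bernoulli and Poisson variables. We then give a law in closed form that reaches $2/(1+\lambda)$ for all three quantities.

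For the truncation, we compute the minimax exponent when species observed more than $k\ge\frac12\log_3n$ times are pooled. The lower bound holds for all estimators, linear or not. For $k=O(\log n)$ it exceeds the bound of Polyanskiy and Wu (2019) by a power of $n$.

The reduction of such problems to complex analysis through duality is due to Polyanskiy et al. (2017) and Polyanskiy and Wu (2019), and it is also used by Eriksson (2026). We follow that route. The new step is to solve the resulting extremal problem under constraints on the zeros, the signs of the coefficients, and the degree. The use of elliptic functions for polynomial extremal problems on two sets is classical; see Akhiezer (1990).

Section 2 treats the smoothing law and Section 3 the truncation level. Section 4 states what remains open. All proofs are in the appendix.

## 2 The choice of the smoothing law

Fix $\lambda>1$ and $r$, and let $S$ be one of $U_{\lambda n}$, $U_{\lambda n,r}$ and $nV_{\lambda n,r}$. The unbiased estimator of $S$ is $\sum_{j\ge1}c_jM_{n,j}$, with

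$$c_j:=\gamma\binom jm(-\lambda)^j .\tag{1}$$

In the three cases, $(m,\gamma)$ equals $(0,-1)$, $(r,(-1)^r)$ and $(r+1,(r+1)(1+\lambda)^r(-\lambda)^{-r-1})$. For a random variable $L$ on the nonnegative integers, the smoothed estimator is

$$\hat S^L:=\sum_{j\ge1}c_j\,\mathbb P[L\ge j]\,M_{n,j}.\tag{2}$$

This includes the estimators (3), (10) and, after division by $n$, (11) of Camerlenghi et al. (2017). The worst-case normalized mean square error of an estimator $\hat S$ is

$$\mathscr E_n(\hat S):=n^{-2}\sup_{(p_i)}\mathbb E[(\hat S-S)^2].$$

We write $x_n\approx y_n$ if $(\log n)^{-C}\le x_n/y_n\le(\log n)^C$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $\lambda$, $r$ and the choice of $S$.

Say that $L$ is of *Euler type* if it is a sum of finitely many independent Bernoulli and Poisson variables. Their number and their parameters are arbitrary and may depend on $n$. The three laws in Table 1 of Orlitsky et al. (2016) are of this type.

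**Theorem 1** *Let $\lambda>1$ and $r$ be fixed. Then,*

*i) if $L_k$ is Binomial with parameter $(k,1/(1+\lambda))$,*
$$\inf_{k\ge0}\mathscr E_n(\hat S^{L_k})\approx n^{-\log_2(1+1/\lambda)};$$

*ii) with the infimum taken over all $L$ of Euler type,*
$$\inf_L\mathscr E_n(\hat S^L)\approx n^{-\log_3(1+2/\lambda)}.$$

See A.2 for the proof. The new content is the pair of lower bounds. In particular, the power of $n$ in Theorem 3 of Camerlenghi et al. (2017) is exact, and their truncation level is optimal for Euler's smoothing up to logarithmic factors in the risk.

The proof also locates the obstruction. Put

$$P_L(t):=\mathbb E[(\lambda t)^L],\qquad t_0:=1/\lambda,\qquad D:=\{t\in\mathbb C:|1+2t|\le1\},\qquad\mathbb D:=\{t\in\mathbb C:|t|\le1\}.$$

Then $P_L(t_0)=1$. The size of $P_L$ on $D$ governs the bias, and its size on $\mathbb D$ governs the variance. For $L$ of Euler type the zeros of $P_L$ are real, which restricts how small the two can be together.

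The next law avoids this restriction. Let $He_0(y)=1$, $He_1(y)=y$ and $He_{j+1}(y)=yHe_j(y)-jHe_{j-1}(y)$ be the Hermite polynomials.

**Theorem 2** *Let $\lambda>1$ and $r$ be fixed, let $n\ge3$, and put $\sigma:=\lambda^{-1}(1-1/\log n)$. Then*

$$\mathbb P[L=j]:=\sqrt{1-\sigma^2}\;n^{-\sigma/(1+\sigma)}\,\frac{\sigma^j}{j!}\,He_j\big(\sqrt{\log n}\big)^2,\qquad j\ge0,\tag{3}$$

*is a probability distribution, and $\mathscr E_n(\hat S^L)\approx n^{-2/(1+\lambda)}$.*

See A.3 for the proof. By Theorem 3 below this is the minimax rate. The law (3) depends only on $n$ and $\lambda$, so one set of weights serves for $U_{\lambda n}$, $U_{\lambda n,r}$ and $V_{\lambda n,r}$ at every fixed $r$. Distributions of this form are known in quantum optics as the photon counts of squeezed states (Yuen (1976)).

## 3 The choice of the truncation level

The law (3) has unbounded support, whereas Euler's smoothing uses only $O(\log n)$ of the counts $M_{n,j}$. To see whether more counts are necessary, define

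$$\mathscr R_{n,k}:=\inf\big\{\mathscr E_n(\hat S):\ \hat S\text{ is a function of }(N,K_n,M_{n,1},\dots,M_{n,k})\big\},\qquad1\le k\le\infty .$$

Since $K_n$ is included, the regularly varying estimators of Camerlenghi et al. (2017), with index estimated by $M_{n,1}/K_n$, are covered too.

Let $\kappa_0:=1/(2\log3)$, so that $\kappa_0\log n=\frac12\log_3n$ is the truncation level of the best estimator of Orlitsky et al. (2016). For $\kappa\ge\kappa_0$, let $\mathcal U_\kappa$ be the class of subharmonic functions $u$ on $\mathbb C$ such that

$$u\le0\text{ on }D,\qquad u\le\tfrac12\text{ on }\mathbb D,\qquad u(t)\le\kappa\log|t|+O(1)\text{ as }t\to\infty .$$

The three conditions correspond to bias, variance and truncation. Set

$$\beta(\kappa):=2\sup_{u\in\mathcal U_\kappa}u(t_0),\qquad\beta(\infty):=\frac2{1+\lambda}.$$

**Theorem 3** *Let $\lambda>1$ and $r$ be fixed. Uniformly over $\frac12\log_3n\le k\le\infty$,*

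$$\mathscr R_{n,k}\approx n^{-\beta(k/\log n)}.$$

See A.5 for the proof. The case $k=\infty$, $S=U_{\lambda n}$ is the rate of Polyanskiy and Wu (2019).

The exponent can be computed. For $T>0$ let

$$\theta(z):=\sum_{j\in\mathbb Z}(-1)^je^{-2\pi Tj^2+2\pi\mathrm ijz},\qquad w(z):=z+\frac T\pi\,\frac{\theta'(z)}{\theta(z)} .$$

We show in A.4 that there are unique $a,b\in(0,\frac12)$ with $w(a+\mathrm iT)=1$ and $w(b)=1/(1+\lambda)$. Put

$$\chi(T):=-\frac{w''(a+\mathrm iT)}{w'(a+\mathrm iT)}-\frac{2\pi(1-a)}T .$$

**Theorem 4** *Let $\lambda>1$. The function $\beta$ is strictly increasing, and $\beta(\kappa_0)=\log_3(1+2/\lambda)$. Moreover,*

*i) for $\kappa_0<\kappa<\infty$ the equation $\chi(T)=1/\kappa$ has a solution, and for any solution*
$$\beta(\kappa)=2b+2\kappa\log\frac{\theta(b+a)}{\theta(b-a)};\tag{4}$$

*ii) as $\kappa\to\infty$,*
$$\frac2{1+\lambda}-\beta(\kappa)\sim\frac8{\pi e^2}\,\sin\Big(\frac{2\pi}{1+\lambda}\Big)\,e^{-2\pi\sqrt\kappa}.\tag{5}$$

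See A.4 for the proof. The truncation level of Camerlenghi et al. (2017) corresponds to $\kappa=1/(2\log2)>\kappa_0$. The table compares the best exponents of four classes of estimators. The third numerical value is obtained by evaluating (4).

| Class of estimators | Best exponent | $\lambda=2$ |
|---|---|---|
| Euler's smoothing, any truncation level | $\log_2(1+1/\lambda)$ | 0.585 |
| Smoothing of Euler type | $\log_3(1+2/\lambda)$ | 0.631 |
| All estimators with $k=\frac12\log_2n+O(1)$ | $\beta(1/(2\log2))$ | 0.662 |
| All estimators with $k=\infty$ | $2/(1+\lambda)$ | 0.667 |

By (5), the loss in the exponent decreases rapidly with $\kappa$. It never vanishes, however, and this determines how many counts the minimax rate requires.

**Corollary 5** *Let $\lambda>1$ and $r$ be fixed, and let $(k_n)$ be positive integers. Then $\mathscr R_{n,k_n}\le n^{-2/(1+\lambda)}(\log n)^{O(1)}$ if and only if*

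$$2\pi\sqrt{k_n/\log n}\ \ge\ \log\log n-\log\log\log n-O(1).$$

See A.6 for the proof. The critical level is therefore asymptotic to

$$\frac{\log n\,(\log\log n)^2}{4\pi^2},$$

whatever the values of $\lambda$ and $r$.

The upper bound in Theorem 3 uses a linear estimator whose weights need not be tail probabilities. For fixed $\kappa$, the same exponent can be approached with a smoothing law. It is enough to replace the Bernoulli summands of Euler's smoothing by other bounded summands.

**Theorem 6** *Let $\lambda>1$, $\kappa_0\le\kappa<\infty$ and $\epsilon>0$. There are an integer $d\ge1$ and a law on $\{0,\dots,d\}$ with the following property. If $L$ is the sum of $\lfloor\kappa\log n/d\rfloor$ independent variables with this law, so that $L\le\kappa\log n$, then*

$$\mathscr E_n(\hat S^L)\le n^{-\beta(\kappa)+\epsilon}$$

*for each choice of $S$, each fixed $r$, and all sufficiently large $n$.*

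See A.7 for the proof, which relies on a theorem of Bergweiler and Eremenko (2015).

## 4 Summary and concluding remarks

Euler-smoothed estimators miss the minimax exponent for two separate reasons: the generating function of $L$ has only real zeros, and only $O(\log n)$ counts are used. We computed the exact cost in the exponent of each restriction. Smoothing by a probability law has no such cost, either at a given truncation level $\kappa\log n$ or without truncation.

The results are worst-case and asymptotic, and they are proved in the Poisson model with $\lambda$ and $r$ fixed. We have not optimized the powers of $\log n$, and Theorem 2 does not improve the logarithmic factor of Eriksson (2026). We also leave open whether a smoothing law supported on the critical number of counts in Corollary 5 attains the minimax rate up to logarithms. At that level our proof allows signed weights.

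## A Appendix

Throughout, $n$ is large, $\ell:=\log n$, $x_i:=np_i$ and $\varphi_j(x):=e^{-x}x^j/j!$. We call $x_i$ the rate of species $i$. The positive constants $c,C$ depend only on $\lambda$, $r$ and the choice of $S$, unless stated otherwise. We write $\|f\|_K:=\sup_K|f|$ and $D_\delta:=\{t:|t+\frac12|\le\frac12+\delta\}$.

### A.1 Bounds for the bias and the variance

Write $S=\sum_iS_i$ as the sum of the independent contributions of the species. In all three cases,

$$\mathbb E[S_i]=\tau(x_i),\qquad\tau(x):=\sum_{j\ge1}c_j\varphi_j(x),\qquad0\le\tau(x)\le C\min(x,1),\qquad\mathbb E[S_i^2]\le Cx_i .\tag{6}$$

Indeed, $\tau(x)$ equals $e^{-x}(1-e^{-\lambda x})$, $e^{-x}\varphi_r(\lambda x)$ and $x\varphi_r((1+\lambda)x)$, respectively.

For a linear estimator $\hat S=\sum_{j\ge1}h_jM_{n,j}$ with bounded coefficients, put $h_0:=0$ and

$$B(x):=\sum_{j\ge1}(c_j-h_j)\varphi_j(x),\qquad G(t):=\sum_{j\ge1}(c_j-h_j)(-t)^j=\frac{\gamma(\lambda t)^{\max(m,1)}}{(1-\lambda t)^{m+1}}-\sum_{j\ge1}h_j(-t)^j .$$

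Then $\mathbb E[S-\hat S]=\sum_iB(x_i)$, and $G$ continues analytically to $\{|t|<1\}\setminus\{t_0\}$. Termwise integration for large $s$, followed by analytic continuation, gives

$$\int_0^\infty e^{-sx}B(x)\,\mathrm dx=-tG(t),\qquad t=-\frac1{1+s},\quad\operatorname{Re}s>0.\tag{7}$$

The half-plane $\operatorname{Re}s>0$ corresponds to the interior of $D$.

Let $P(t)=\sum_{\nu\ge0}\alpha_\nu t^\nu$ have real coefficients, with $P(t_0)=1$ and $\sum_\nu(1+\nu)^m|\alpha_\nu|<\infty$. Let $\hat S^P$ be the linear estimator with $h_j=c_j\sum_{\nu\ge j}\alpha_\nu\lambda^{-\nu}$. For $P=P_L$ this is (2). Summing a geometric series and using (1), we get

$$G(t)=\gamma\,\frac{t^m}{m!}\,\Psi^{(m)}(t),\qquad\Psi(t):=\sum_{j\ge1}(\lambda t)^j\sum_{\nu<j}\alpha_\nu\lambda^{-\nu}=\frac{\lambda t\,P(t)}{1-\lambda t}.\tag{8}$$

**Lemma 7** *If $0<\delta\le t_0/2$ and $P$ is also analytic in a neighbourhood of $D_\delta$, then*

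$$\mathscr E_n(\hat S^P)\le C\delta^{-2m-4}\|P\|_{D_\delta}^2+\frac Cn\Big(\sum_\nu(1+\nu)^m|\alpha_\nu|\Big)^2.\tag{9}$$

*In particular, if $P$ is a polynomial of degree at most $k$, where $k\ge1$, then*

$$\mathscr E_n(\hat S^P)\le Ck^{2m+4}\big(\|P\|_D^2+n^{-1}\|P\|_{\mathbb D}^2\big).\tag{10}$$

*Proof.* By independence and (6), $\operatorname{Var}[\hat S^P-S]\le2n\sup_jh_j^2+Cn$. Also $|h_j|\le C\sum_\nu(1+\nu)^m|\alpha_\nu|$, and this sum is at least $P(t_0)=1$. This gives the second term of (9).

Since $G(0)=0$, expanding the exponential shows that

$$B(x)=\frac1{2\pi\mathrm i}\oint G(t)\big(e^{-x(1+1/t)}-1\big)\frac{\mathrm dt}t$$

on a small circle around $0$. Move the contour to $\partial D_{\delta/2}$. There $\operatorname{Re}(1+1/t)\ge0$ and $|t|\ge\delta/2$, so the bracket has modulus at most $x|1+1/t|\le Cx/\delta$. By (8) and Cauchy's estimate, $|G|\le C\delta^{-m}\|P\|_{D_\delta}$ on the contour. Hence $|B(x)|\le Cx\delta^{-m-2}\|P\|_{D_\delta}$, and $\sum_ix_i=n$ gives (9).

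For (10), take $\delta=t_0/(2k)$ and use $\|P\|_{D_\delta}\le(1+2\delta)^k\|P\|_D$ and $|\alpha_\nu|\le\|P\|_{\mathbb D}$. □

### A.2 Proof of Theorem 1

The Binomial laws with parameters $(k,1/(1+\lambda))$ and $(k,2/(2+\lambda))$ have

$$P_L(t)=\Big(\frac{1+t}{1+t_0}\Big)^k\qquad\text{and}\qquad P_L(t)=\Big(\frac{1+2t}{1+2t_0}\Big)^k .$$

The upper bounds follow from (10), with $k=\lceil\frac12\log_2n\rceil$ and $k=\lceil\frac12\log_3n\rceil$ respectively. We turn to the lower bounds.

#### A.2.1 An inequality for polynomials with real zeros

**Lemma 8** *Let $\vartheta:=\log_3(1+2t_0)$. If all zeros of the polynomial $Q$ lie in $(-\infty,0]$, then*
$$|Q(t_0)|\le\|Q\|_D^{1-\vartheta}\,|Q(1)|^{\vartheta}.$$

*Proof.* Normalize so that $\|Q\|_D=1$, and use the variable $\zeta=1+2t$. Then $D$ is the unit disc and the zeros satisfy $\zeta_j\le1$. The points $t_0$ and $1$ become $e^{y_1}$ and $e^{y_2}$, with $0<y_1<y_2$ and $y_1/y_2=\vartheta$.

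Write $Q=Q_0\prod_jI_j$, where $I_j(\zeta)=\zeta$ if $|\zeta_j|\le1$, and $I_j(\zeta)=\zeta(\zeta-\zeta_j)/(1-\zeta_j\zeta)$ if $\zeta_j<-1$. Each $I_j$ has modulus one on the unit circle, and $Q_0$ is analytic and zero-free on $\{|\zeta|>1\}\cup\{\infty\}$. So $H:=-\log|Q_0|$ is nonnegative and harmonic there. Harnack's inequality and the concavity of $\tanh$ give

$$H(e^{y_1})\ge\frac{\tanh(y_1/2)}{\tanh(y_2/2)}H(e^{y_2})\ge\vartheta H(e^{y_2}).$$

The function $\log I_j(e^y)$ equals $y$ if $|\zeta_j|\le1$. If $\zeta_j=-e^v$ with $v>0$, it equals

$$y+\log\cosh\frac{y-v}2-\log\cosh\frac{y+v}2 .$$

In both cases it vanishes at $0$ and is convex on $y\ge0$; in the second case this is because $|y-v|\le y+v$. Thus $\log I_j(e^{y_1})\le\vartheta\log I_j(e^{y_2})$. Adding these inequalities and the one for $-H$ proves the lemma. □

#### A.2.2 From the risk to the generating function

Let $L$ be of Euler type, and put $\varepsilon:=\mathscr E_n(\hat S^L)^{1/2}+n^{-1/2}$. We may assume $\varepsilon\le1$. We claim that

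$$\mathbb E[L]\le C\ell,\qquad P_L(1)\le\ell^C\sqrt n\,\varepsilon,\qquad\|tP_L(t)\|_D\le\ell^C\varepsilon.\tag{11}$$

Uniform populations with a number of species tending to infinity show that $|B'(0)|\le\varepsilon$. For $0<x\le n$, take $J=\lfloor n/x\rfloor\ge n/(2x)$ species of rate $x$, and split the remaining mass equally among more and more species. In the limit, $|JB(x)+(n-Jx)B'(0)|\le n\varepsilon$. Therefore

$$|B(x)|\le4\varepsilon x,\qquad0<x\le n.\tag{12}$$

In these populations each of the $J$ species contributes at most $n^2\varepsilon^2/J\le2n\varepsilon^2x$ to $\operatorname{Var}[\hat S^L-S]$. With (12) and (6), this gives $\sum_jh_j^2\varphi_j(x)\le Cn\varepsilon^2x$. Take $x=j$, and use $\varphi_j(j)\ge cj^{-1/2}$ and (1), to obtain

$$\lambda^j\,\mathbb P[L\ge j]\le C(1+j)\sqrt n\,\varepsilon,\qquad0\le j\le n.\tag{13}$$

For $j<\max(m,1)$ this holds simply because $\sqrt n\,\varepsilon\ge1$.

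By (13), $\mathbb P[L\ge C\ell]\le\frac12$. Since $\operatorname{Var}[L]\le\mathbb E[L]$, Chebyshev's inequality gives the first claim in (11).

The tilted law $\lambda^j\mathbb P[L=j]/P_L(1)$ has mean $P_L'(1)/P_L(1)\le\lambda\mathbb E[L]$, as one checks for each summand of $L$. By Markov's inequality, at least half of its mass lies on $j\le C\ell$. Summing (13) over this range gives the second claim.

For the third claim, note that $|P_L(t)|\le\exp(|\lambda t-1|\,\mathbb E[L])\le n^C$ for $|t|\le2$. Consequently $|h_j|\le Cj^m2^{-j}P_L(2)\le n^C$ for all $j$, so $|B|\le n^C$ on $[0,\infty)$. By Cauchy's estimate, also $\|\Psi^{(m)}\|_{D_{t_0/2}}\le n^C$.

On the circle $|t+\frac12|=\frac12-\frac1\ell$ we have $|t|\ge1/\ell$, and in (7)

$$\operatorname{Re}s=\frac{\frac14-|t+\frac12|^2}{|t|^2}\ge\frac1{2\ell}.$$

By (12), $|tG(t)|\le C\ell^2\varepsilon$ on this circle, the integral over $x>n$ being negligible. So $|\Psi^{(m)}|\le C\ell^{m+3}\varepsilon$ there, by (8). Apply Hadamard's three circles theorem with centre $-\frac12$ and radii $\frac12-\frac1\ell$, $\frac12$ and $\frac12+\frac{t_0}2$. The outer circle has weight $O(1/\ell)$, and $\varepsilon\ge n^{-1/2}$. Hence

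$$\|\Psi^{(m)}\|_D\le C\ell^{m+3}\varepsilon .$$

For $j<m$, the $j$-th Taylor coefficient of $\Psi$ at $0\in D$ is $\lambda^j\mathbb P[L<j]$, which lies between $0$ and $\Psi^{(m)}(0)/m!$. Taylor's formula on the convex set $D$ now gives $\|\Psi\|_D\le\ell^C\varepsilon$. By (8), this proves (11).

#### A.2.3 The lower bounds

The function $tP_L(t)$ is a locally uniform limit of polynomials with zeros in $(-\infty,0]$, so the inequality of Lemma 8 applies to it. With (11) it gives $t_0\le\ell^C\varepsilon\,n^{\vartheta/2}$. Since $\vartheta<1$, the term $n^{-1/2}$ in $\varepsilon$ is negligible, and ii) follows.

For i), we have $k\le C\ell$ by (11). The last two bounds in (11), the latter evaluated at $t=-1/(k+1)$, give

$$2^k(1+t_0)^{-k}\le\ell^C\sqrt n\,\varepsilon,\qquad(1+t_0)^{-k}\le\ell^C\varepsilon .$$

Raise these to the powers $\vartheta':=\log_2(1+t_0)<1$ and $1-\vartheta'$, and multiply. The result is $1\le\ell^C\varepsilon\,n^{\vartheta'/2}$, which proves i). □

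### A.3 Proof of Theorem 2

Mehler's formula (Olver et al. (2010), Section 18.18) gives

$$F(z):=\sum_{j\ge0}He_j(\sqrt\ell)^2\,\frac{z^j}{j!}=(1-z^2)^{-1/2}\exp\Big(\frac{\ell z}{1+z}\Big),\qquad|z|<1.$$

Thus (3) is a probability distribution, and $P_L(t)=F(\rho t)/F(\sigma)$ with $\rho=1-1/\ell$. Moreover $F(\sigma)\ge n^{\rho/(1+\lambda)}\ge cn^{1/(1+\lambda)}$.

Take $\delta=1/(2\ell)$, so that $\rho(1+\delta)\le1-\delta$. The disc $\rho D_\delta$ lies in $\{|z|\le1-\delta\}$. It also lies in the disc with diameter $[-1,\delta]$, on which $\operatorname{Re}(z/(1+z))\le\delta$. Therefore

$$\|P_L\|_{D_\delta}\le C\ell^{1/2}n^{-1/(1+\lambda)}.$$

The coefficients $\alpha_\nu$ of $P_L$ are nonnegative, so

$$\sum_\nu(1+\nu)^m\alpha_\nu\le C\delta^{-m}P_L(1+\delta)\le C\ell^{m+1/2}\,n^{1/2-1/(1+\lambda)}.$$

Now (9) yields $\mathscr E_n(\hat S^L)\le C\ell^{2m+5}n^{-2/(1+\lambda)}$. The matching lower bound is the case $k=\infty$ of Theorem 3, whose proof does not use Theorem 2. □

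### A.4 Proof of Theorem 4

We prove the following lemma along with the theorem.

**Lemma 9** *For $\kappa_0\le\kappa<\infty$ the class $\mathcal U_\kappa$ has a largest element $u_\kappa$. It is continuous and nonnegative, it equals $\kappa\log|t|+O(1)$ at infinity, and*
$$u_\kappa(\bar t)=u_\kappa(t)\le u_\kappa(|t|).\tag{14}$$
*It is harmonic outside $D\cup\Gamma$, where $\Gamma$ is empty or is a closed arc of the unit circle, centred at $1$ and not containing $-1$.*

By the maximum principle outside $D$ and outside $\mathbb D$, every $u\in\mathcal U_\kappa$ satisfies

$$u(t)\le\kappa\log^+|1+2t|,\qquad u(t)\le\tfrac12+\kappa\log^+|t|.\tag{15}$$

For $\kappa=\kappa_0$ the first majorant belongs to $\mathcal U_{\kappa_0}$. This proves the lemma in that case and gives the value of $\beta(\kappa_0)$.

For $\kappa>\kappa_0$ we work in the variable $\omega=t/(1+t)$. It sends $D$ to $\{\operatorname{Re}\omega\le0\}$, $\mathbb D$ to $\{\operatorname{Re}\omega\le\frac12\}$, $\infty$ to $1$, and $t_0$ to $1/(1+\lambda)$.

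#### A.4.1 A conformal map

The function $\theta$ is even, has period $1$, and is positive on $\mathbb R$. It satisfies $\theta(z+2\mathrm iT)=-e^{2\pi T-2\pi\mathrm iz}\theta(z)$. Its zeros are simple and form the set $\mathrm iT+\mathbb Z+2\mathrm iT\mathbb Z$. Hence $w$ is odd and real on $\mathbb R$, and

$$w(z+1)=w(z)+1,\qquad w(z+2\mathrm iT)=w(z),\qquad w'(z)=\text{const}-\frac T\pi\wp(z-\mathrm iT),$$

where $\wp$ is the Weierstrass function with periods $1$ and $2\mathrm iT$.

Let $R$ be the open rectangle with vertices $\mathrm iT$, $0$, $\frac12$, $\frac12+\mathrm iT$, and traverse its boundary in this order. By the symmetries above, $w$ is real on the horizontal sides. Its real part is $0$ on the left side and $\frac12$ on the right side.

It is classical that $\wp$ maps a half-period rectangle conformally onto a half-plane. So $w'$ is real on $\partial R$ and decreases strictly from $+\infty$ to $-\infty$ along it, and $w''\ne0$ on the open sides. Since $w(\frac12)=w(\frac12+\mathrm iT)=\frac12$, the sign change of $w'$ occurs inside the right side.

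The image of $\partial R$ under $w$ therefore runs from $\mathrm i\infty$ to $0$, then to $\frac12$, then up to a point $\frac12+\mathrm iY$ and back, and finally to $+\infty$. By the argument principle, $w$ maps $R$ conformally onto the first quadrant slit along $[\frac12,\frac12+\mathrm iY]$. The left bank of the slit corresponds to $w'>0$ and the right bank to $w'<0$.

In particular, $a$ and $b$ exist, are unique, and depend continuously on $T$. With $z_1:=a+\mathrm iT$ we have $w_1:=w'(z_1)<0$ and $w_2:=w''(z_1)>0$. We shall need the identity

$$w(z+a)-w(z-a)=2-\frac T\pi\,\frac{w_2}{w'(z)-w_1}.\tag{16}$$

Both sides are even elliptic functions whose only poles, modulo periods, are simple poles at $\pm z_1$. Both have residue $-T/\pi$ at $z_1$ and value $2$ at $\mathrm iT$. Hence they coincide.

#### A.4.2 The extremal function

Suppose that $\chi(T)=1/\kappa$. Define $v$ on the slit quadrant by

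$$v(w(z)):=\operatorname{Re}z+\kappa\log\Big|\frac{\theta(z+a)}{\theta(z-a)}\Big|.\tag{17}$$

The logarithm vanishes on the vertical sides of $R$, and its only singularity in $\overline R$ is at $z_1$. Thus $v$ is harmonic. It tends to $0$ on the imaginary axis and at infinity, and to $\frac12$ on both banks of the slit. Near $\omega=1$ it equals $-\kappa\log|\omega-1|+O(1)$.

Let $f:=2\,\partial v/\partial\omega$, regarded as a function of $z$. Differentiating (17) gives

$$f(z)w'(z)=1+\frac{\kappa\pi}T\big[w(z+a)-w(z-a)-2a\big].$$

By (16) and the equation $\chi(T)=1/\kappa$, this reduces to

$$f(z)=\frac A{w'(z)-w_1},\qquad A:=-\frac{\kappa w_2}{w_1}>0.\tag{18}$$

So $f$ is real on $\partial R$, and positive on the left, bottom and right sides, except for a double zero at $\mathrm iT$.

Since $f$ is real on the horizontal sides, the normal derivative of $v$ vanishes on the real axis. Hence $v$ extends harmonically across it by $v(\bar\omega)=v(\omega)$. Set $v=0$ on the left half-plane.

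The horizontal derivative of $v$ is $\operatorname{Re}f$. Across the imaginary axis it jumps from $0$ to a positive value. By (18), across the slit it jumps from a value below $A/|w_1|$ to a value above $A/|w_1|$. Both jumps are upward, so $v$ is subharmonic on the Riemann sphere minus $\{1\}$. The finitely many exceptional points are removable, by continuity.

Thus $u(t):=v(t/(1+t))$ is continuous and subharmonic on $\mathbb C$. It vanishes on $D$, equals $\frac12$ on the arc $\Gamma$ corresponding to $[\frac12-\mathrm iY,\frac12+\mathrm iY]$, and is harmonic elsewhere. At infinity it equals $\kappa\log|t|+O(1)$.

We next prove (14). In the upper half-plane, outside $D\cup\Gamma$, the derivative of $u$ with respect to $\arg t$ is

$$-\operatorname{Im}\big[w(1-w)f\big].$$

The function $w(1-w)f$ is analytic on $\overline R$, because the singularities at $z_1$ and $\mathrm iT$ cancel. It is real on the bottom, right and top sides. On the left side $w=\mathrm iy$ with $y\ge0$, and its imaginary part is $yf\ge0$. By the minimum principle, its imaginary part is nonnegative on $R$. Since $u$ is continuous, and constant on $D$ and on $\Gamma$, it is nonincreasing in $\arg t\in[0,\pi]$ on every circle centred at $0$. This gives (14).

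In particular $u\le u(1)=\frac12$ on the unit circle, hence on $\mathbb D$, and so $u\in\mathcal U_\kappa$. For any $\tilde u\in\mathcal U_\kappa$, the difference $\tilde u-u$ is subharmonic and bounded above outside $D\cup\Gamma$, and nonpositive on $D\cup\Gamma$. Hence $\tilde u\le u$ everywhere. Taking $\tilde u=0$ shows that $u\ge0$. So $u$ has all the properties in Lemma 9, and (17) at $z=b$ gives (4).

#### A.4.3 The equation for $T$ and the expansion (5)

First let $T\to0$, and put $\xi=\pi z/(2T)$. Poisson summation in the series for $\theta$ gives

$$w=\frac12\frac{\mathrm d}{\mathrm d\xi}\log\sum_{j\ge0}e^{-\pi j(j+1)/(2T)}\cosh((2j+1)\xi)=\frac12\tanh\xi+O(e^{-\pi/T}).$$

The error bound is locally uniform in $\xi$ away from the poles of $\tanh$, so it also holds for derivatives in $\xi$. On the top side of $R$, $\tanh\xi=\coth(\operatorname{Re}\xi)$. It follows that

$$\frac{\pi a}{2T}=\frac12\log3+O(e^{-\pi/T}),\qquad-\frac{w_2}{w_1}=\frac{2\pi}T+O(T^{-1}e^{-\pi/T}).$$

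Hence $\chi(T)\to2\log3=1/\kappa_0$.

Now let $T\to\infty$, and put $q=e^{-2\pi T}$. For real $x$, the series for $\theta$ gives

$$\log\theta(x)=-2q\cos2\pi x+O(q^2),\qquad w(x)=x+4Tq\sin2\pi x+O(Tq^2),$$

$$w(x+\mathrm iT)=x+T\cot\pi x+O(Tq^2),$$

with the same error bounds for derivatives in $x$. Put $g:=\cot\pi a$. The equation for $a$ reads $g=(1-a)/T+O(q^2)$, so $a=\frac12-\frac1{2\pi T}+O(T^{-2})$. Also

$$w_1=1-\pi T(1+g^2)+O(Tq^2),\qquad w_2=2\pi^2Tg(1+g^2)+O(Tq^2).$$

Consequently

$$\chi(T)=\frac{2\pi g}{\pi T(1+g^2)-1}+O(q^2),\qquad\frac1{\chi(T)}=T^2-\frac{2T}\pi+O(1).\tag{19}$$

By continuity, $\chi$ takes every value in $(0,1/\kappa_0)$. This completes the proofs of Lemma 9 and of i).

As $\kappa\to\infty$, (19) allows us to choose a solution with $T=\sqrt\kappa+1/\pi+o(1)$. Since $\sin2\pi a=2g/(1+g^2)$, (19) also gives $\kappa\sin2\pi a=T-1/\pi+o(1)$. Subtracting (4) from $2w(b)=2/(1+\lambda)$, we find

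$$\frac2{1+\lambda}-\beta(\kappa)=8q\sin(2\pi b)\,\big(T-\kappa\sin2\pi a\big)+O(T^2q^2).$$

Here $b\to1/(1+\lambda)$ and $q\sim e^{-2}e^{-2\pi\sqrt\kappa}$, which proves (5).

Finally, let $\kappa<\kappa'<\infty$. The function $u_{\kappa'}-u_\kappa$ is nonnegative, unbounded, and harmonic on the connected complement of $D$ and the two arcs. It is therefore positive at $t_0$. So $\beta$ is strictly increasing. □

### A.5 Proof of Theorem 3

We first assume $k\le\ell^4$, and write $\kappa=k/\ell$ and $\beta=\beta(\kappa)$. By Theorem 4, $\beta<2/(1+\lambda)<1$.

#### A.5.1 The upper bound

We use the extension theorem of Ohsawa and Takegoshi (1987) in the case of a point in the plane. It states that if $\psi$ is subharmonic on $\mathbb C$ and $\psi(t_0)>-\infty$, then there is an entire function $P$ with $P(t_0)=1$ and

$$\int_{\mathbb C}\frac{|P(t)|^2e^{-\psi(t)}}{(1+|t-t_0|^2)^2}\,\mathrm dA(t)\le C_0e^{-\psi(t_0)}.$$

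Here $\mathrm dA$ is area measure and $C_0$ is an absolute constant.

Take $\psi=2\ell u_\kappa$, so that the right side is $C_0n^{-\beta}$. Since $\psi=2k\log|t|+O(1)$ at infinity, $P$ is a polynomial of degree at most $k$. By (15), $\psi\le4$ within distance $1/k$ of $D$, and $\psi\le\ell+2$ within distance $1/k$ of $\mathbb D$. The sub-mean value inequality for $|P|^2$ on discs of radius $1/k$ gives

$$\|P\|_D^2\le Ck^2n^{-\beta},\qquad\|P\|_{\mathbb D}^2\le Ck^2n^{1-\beta}.$$

Replacing the coefficients of $P$ by their real parts preserves these bounds and the value $P(t_0)=1$. The estimator $\hat S^P$ uses only $M_{n,1},\dots,M_{n,k}$, and (10) gives $\mathscr R_{n,k}\le\ell^Cn^{-\beta}$.

#### A.5.2 A bound for an approximation problem

Let $I=[1/n,\ell^3]$. Put $f_j(x)=\varphi_j(x)/x$ for $1\le j\le k$, and $f_{k+1}(x)=\sum_{j>k}\varphi_j(x)/x$. These functions take values in $[0,1]$. Define

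$$d_n:=\inf_{h\in\mathbb R^{k+1}}\Big\{\sup_{x\in I}\Big|\frac{\tau(x)}x-\sum_{j=1}^{k+1}h_jf_j(x)\Big|+n^{-1/2}\sum_{j=1}^{k+1}|h_j|\Big\}.\tag{20}$$

The choice $h=0$ shows that $d_n\le C$. We claim that

$$d_n\ge c\,\ell^{-2}n^{-\beta/2}.\tag{21}$$

Put $\varepsilon=d_n+n^{-1/2}$, and choose $h$ for which the expression in braces is at most $\varepsilon$. Extend it by $h_j=h_{k+1}$ for $j>k$, and form $B$ and $G$ as in A.1. Then $|B(x)|\le\varepsilon x$ on $I$, and $|B(x)|\le C\sqrt n\,x$ for all $x>0$.

For $\operatorname{Re}s\ge1/\ell$, the integral in (7) therefore has modulus at most $C\ell^2\varepsilon$. This half-plane corresponds to the disc $\rho D$, where $\rho=\ell/(\ell+1)$. The function

$$Q(t):=t(1+t)(1-\lambda t)^{m+1}G(t)$$

is a polynomial of degree at most $k+m+3$. For a suitable constant $C_1$ it satisfies

$$Q(t_0)=\gamma t_0(1+t_0),\qquad\|Q\|_{\rho D}\le C_1\ell^2\varepsilon,\qquad\|Q\|_{\mathbb D}\le C_1\sqrt n\,\varepsilon .$$

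Hence $\ell^{-1}\log\big(|Q(\rho t)|/(C_1\ell^2\varepsilon)\big)$ belongs to $\mathcal U_{\kappa'}$, where $\kappa'=\kappa+(m+3)/\ell$. Evaluating at $t_0/\rho$ gives

$$\varepsilon\ge c\,\ell^{-2}\exp\{-\ell u_{\kappa'}(t_0/\rho)\}.$$

On a fixed disc around $t_0$, the function $u_{\kappa'}$ is harmonic with values in $[0,\frac12]$. So $u_{\kappa'}(t_0/\rho)\le u_{\kappa'}(t_0)+C/\ell$. Moreover $(\kappa/\kappa')u_{\kappa'}\in\mathcal U_\kappa$ and $\kappa\ge\kappa_0$, so $u_{\kappa'}(t_0)\le\beta/2+C/\ell$. Thus $\varepsilon\ge c\ell^{-2}n^{-\beta/2}$. Since $\beta<2/(1+\lambda)<1$, this proves (21).

#### A.5.3 Two priors

The number $d_n$ is the distance from $(\tau(x)/x,0)$ to the subspace $\{(\sum_jh_jf_j,h)\}$ of $C(I)\oplus\mathbb R^{k+1}$, in the norm appearing in (20). By the Hahn-Banach and Riesz theorems, there is a signed measure $\Delta=\Delta^+-\Delta^-$ on $I$ such that

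$$|\Delta|(I)\le1,\qquad\int\frac{\tau(x)}x\,\Delta(\mathrm dx)=d_n,\qquad\Big|\int f_j\,\mathrm d\Delta\Big|\le n^{-1/2}\quad(1\le j\le k+1).$$

Let $\mu_0$ be the uniform distribution on $\{1,\dots,k+1\}$. Put $\mu_\pm=\mu_0+\Delta^\pm$ and $\eta=\ell^{-15}$.

Under the prior $\pm$, draw the rates of the *rare* species as the points of a Poisson process with the finite intensity $\eta n\,x^{-1}\mu_\pm(\mathrm dx)$. Their sum $X$ has mean at most $2\eta n$, so $X\le\sqrt\eta\,n$ with probability $1-o(1)$. On this event, complete the population with one *abundant* species of rate $n-X$. Otherwise use any fixed population. All $o(1)$ terms below are uniform in $k$.

*The targets are separated.* The abundant species contributes $0$ to $S$ with probability $1-o(1)$. By (6), the contribution of the rare species is a compound Poisson variable with variance at most $Cn$ and mean

$$s_\pm=\eta n\int\frac{\tau(x)}x\,\mu_\pm(\mathrm dx).$$

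We have $s_+-s_-=\eta nd_n$, and $\eta nd_n/\sqrt n\to\infty$ by (21). So under the prior $\pm$, $|S-s_\pm|<\eta nd_n/4$ with probability $1-o(1)$.

*The data are indistinguishable.* For $j\le k$, let $Y_j$ count the rare species observed $j$ times, and let $Y_{k+1}$ count those observed more than $k$ times. These variables are independent and Poisson, with means $y_j^\pm=\eta n\int f_j\,\mathrm d\mu_\pm$. We have $|y_j^+-y_j^-|\le\eta\sqrt n$. The atom of $\mu_0$ at $j$ gives $y_j^\pm\ge c\eta nk^{-5/2}$. The squared Hellinger distance between the two laws of $(Y_j)_j$ is therefore at most

$$\sum_{j=1}^{k+1}\frac{(y_j^+-y_j^-)^2}{y_j^++y_j^-}\le C\eta k^{7/2}=o(1).$$

Let $N'$ be the total observed frequency of the rare species. Given their rates and frequencies, $N$ is $N'$ plus a Poisson variable with mean $n-X$. Now $\mathbb E[(N'-X)^2]=\mathbb E[X]=o(n)$. By the local limit theorem, the total variation distance between this conditional law and the Poisson law with mean $n$ tends to zero in probability. So the two laws of $((Y_j)_j,N)$ are at total variation distance $o(1)$.

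With probability $1-o(1)$ we have $M_{n,j}=Y_j$ for all $j\le k$, and $K_n=1+\sum_jY_j$. The two laws of $(N,K_n,M_{n,1},\dots,M_{n,k})$ are thus also at distance $o(1)$.

*Conclusion.* For any estimator $\hat S$ based on these data, the two events $\{|\hat S-s_\pm|<\eta nd_n/2\}$ are disjoint. By Markov's inequality, each has probability at least $1-o(1)-16\,\mathscr E_n(\hat S)/(\eta d_n)^2$ under its own prior. These two probabilities sum to at most $1+o(1)$. Hence

$$\mathscr E_n(\hat S)\ge c(\eta d_n)^2\ge\ell^{-C}n^{-\beta}.$$

#### A.5.4 The case $\ell^4<k\le\infty$

Put $k'=\lfloor\ell^4\rfloor$. By Theorem 4, $0\le\beta(k/\ell)-\beta(k'/\ell)\le C/\ell$. So the upper bound for $k'$ gives the upper bound for $k$.

For the lower bound, use the priors constructed for $k'$, but now record the number of rare species observed $j$ times for every $j\ge1$. These numbers are still independent and Poisson. Over $j>k'$, the absolute differences of their means under the two priors sum to at most

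$$n\sup_If_{k'+1}\le n^2\sum_{j>k'}\varphi_j(\ell^3)=o(1).$$

So the two joint laws of these numbers and $N$ remain at distance $o(1)$. Together they determine the frequency of the abundant species, and hence every $M_{n,j}$. The conclusion follows as in A.5.3. □

### A.6 Proof of Corollary 5

By Theorem 4, the difference $2/(1+\lambda)-\beta(\kappa)$ lies between two positive multiples of $e^{-2\pi\sqrt\kappa}$ for all $\kappa\ge\kappa_0$. If $k_n\ge\kappa_0\ell$ for all large $n$, Theorem 3 shows that the risk bound holds if and only if

$$\ell\,e^{-2\pi\sqrt{k_n/\ell}}=O(\log\ell).$$

Taking logarithms gives the stated condition. If $k_n<\kappa_0\ell$ infinitely often, the condition fails. The risk bound fails too, because $\mathscr R_{n,k}$ is nonincreasing in $k$. □

### A.7 Proof of Theorem 6

We use Theorem 1 of Bergweiler and Eremenko (2015), together with the convergence statements in their appendix, in the following form. Let $u$ be subharmonic on $\mathbb C$, with $u(t)=\log|t|+O(1)$ at infinity and $u(\bar t)=u(t)\le u(|t|)$. Then there are polynomials $F_j$ with positive coefficients such that $v_j:=\log|F_j|/\deg F_j$ converges to $u$ at every point of $(0,\infty)$, and $\limsup_j\sup_Kv_j\le\sup_Ku$ for every compact set $K$.

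By Lemma 9 this applies to $u_\kappa/\kappa$. Put $\epsilon'=\epsilon/5$. We obtain a polynomial $F$ with positive coefficients, of some degree $d$, such that $v:=(\kappa/d)\log|F|$ satisfies

$$v\le\epsilon'\text{ on }D,\qquad v\le\tfrac12+\epsilon'\text{ on }\mathbb D,\qquad v(t_0)\ge\tfrac12\beta(\kappa)-\epsilon' .$$

Take the law on $\{0,\dots,d\}$ with probability generating function $z\mapsto F(t_0z)/F(t_0)$. It does not depend on $n$, $r$ or the choice of $S$. With $J=\lfloor\kappa\ell/d\rfloor$ we have $P_L=(F/F(t_0))^J$ and $Jd/\kappa=\ell+O(1)$. Therefore

$$\|P_L\|_D^2+n^{-1}\|P_L\|_{\mathbb D}^2\le Cn^{-\beta(\kappa)+4\epsilon'},$$

where $C$ now also depends on $\kappa$ and $\epsilon$. The theorem follows from (10). □
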